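# Exactly balanced partitions with an unbounded number of clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borgwardt and Onn showed that weight-balanced partitioning is solvable in polynomial time when both the weight domain and the number of clusters are fixed. We ask what a bounded weight domain achieves on its own in their motivating application, the assignment of lots to nearby farmsteads. For the sum of distances, we give a deterministic constant-factor approximation in every metric space and for any number of clusters. All lower and upper bounds are met exactly, for several features and for cluster-dependent weights. For the sum of $q$-th powers of distances with $q>1$, the same algorithm has ratio $O(n^{q-1})$ on $n$ items, and ratio $n^{q-1-\varepsilon}$ is NP-hard, already in the plane with weights $2,3,5$. In particular, the best possible ratio for least-squares land consolidation is essentially $n$.

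The algorithm rests on a general theorem. For every finitely generated monoid $M\subseteq\mathbb Z^r$, the cheapest transport of an integer vector field to an $M$-valued one can be approximated within a constant factor.

*Keywords:* constrained clustering, approximation algorithms, Chvátal functions, optimal transport, land consolidation

## 1. Introduction

In many clustering tasks, the total weight of each cluster must stay within prescribed bounds for several features at once. Rounding a linear relaxation gives cheap clusterings that miss these bounds by a few items; see e.g. [15]. We study the case in which no violation is acceptable.

### 1.1. Land consolidation

In a voluntary land exchange, $n$ lots are redistributed among $p$ farmers so that each farmer's lots lie close to the farmstead [4]. Every participant has to keep nearly the same total area, soil quality and subsidies.

Borgwardt and Onn [5] observed that these features take few values in practice. Using $n$-fold integer programming, they solved the resulting least-squares problem exactly in polynomial time. Their result also requires $p$ to be fixed. But a larger region has more farmers, while the categories of lots stay the same. This suggests our question: *with a bounded weight domain and arbitrarily many farmers, how good a feasible redistribution can be found efficiently?*

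The closest earlier result we know is due to Dai, Makarychev and Vakilian [9]. For clustering with a fixed number of item types and constraints on the composition of each cluster, they combine random tree embeddings with dynamic programming. Their method carries over to our setting and gives ratio $O(\log p)$ for the sum of distances. Constant factors are known for special composition rules, such as groups of a prescribed cardinality [12] and certain balance conditions on colors [3, 6].

### 1.2. Our contributions

We replace the logarithmic factor by a constant, for arbitrary bounds over any bounded weight domain. We also show that the constant has to depend on the domain, and we determine the optimal exponent of $n$ in the ratio for every higher power of the distance.

The main difficulty is that feasibility is not described by linear inequalities and congruences. Suppose there are $b_1$ lots of size $2$ and $b_2$ lots of size $3$. Suppose also that $b_3$ farmers each need total size exactly $6$, and one more farmer accepts any remainder. This is feasible if and only if
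$$\lfloor b_1/3\rfloor+\lfloor b_2/2\rfloor\ge b_3 .$$
By a theorem of Blair and Jeroslow [2], nested roundings of this kind describe feasibility in general. Our main technical step is a way to round down a *distribution of points in a metric space*. We attach a price to each point. Up to a constant factor, these prices represent the cost of forming groups of size $k$, whichever groups are needed later.

The prices come from the moat-growing process of Goemans and Williamson [12], and are in the spirit of the cost shares of [13]. To handle large clusters, we split them into bounded pieces using Maclagan's theorem on atomic fibers [14]. A splitting of this kind is used for $n$-fold programs in [8].

Section 2 states the model and the general results, and Section 3 proves them. Section 4 treats least-squares land consolidation.

## 2. Model and results

We are given $n$ items at locations $z_1,\dots,z_n$ and $p$ clusters with sites $v_1,\dots,v_p$, all in a finite metric space $(X,d)$ with rational distances. Locations may coincide.

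As in [5], item $j$ has a weight matrix $W^j\in\mathbb Z^{s\times p}$, whose column $W^j_i$ is its contribution to cluster $i$. The first entry of each column is the size $\omega_j\ge1$ of the item. For $q\ge 1$, we optimize over all partitions $\pi=(\pi_1,\dots,\pi_p)$ of the items:
$$
(L_q)\qquad \min\ \sum_{i=1}^p\sum_{j\in\pi_i}\omega_j\,d(v_i,z_j)^q
\quad\text{subject to}\quad B_i^-\le\sum_{j\in\pi_i}W_i^j\le B_i^+\quad(i\in[p]).
$$
The weight domain is *$(m,s,\Delta)$-bounded* if there are at most $m$ distinct matrices $W^j$, each with $s$ rows and with entries of absolute value at most $\Delta$. The number $p$, the matrices themselves and the bounds $B_i^\pm\in\mathbb Z^s$ are all part of the input.

We derive our result for $(L_1)$ from a more general one. A *charge* is a finitely supported integer function $\mu$ on a metric space. We view its positive and negative parts $\mu^+,\mu^-$ as collections of *units*. Let $D(\mu)$ be the least total distance of a matching that assigns to every unit of $\mu^-$ its own unit of $\mu^+$. If there is no such matching, $D(\mu)=\infty$.

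For $u,u':X\to\mathbb Z^r$ with the same total $\sum_xu(x)=\sum_xu'(x)$, put
$$\|u-u'\|=\sum_{a=1}^rD(u_a-u'_a).$$
This is the cost of transporting $u$ to $u'$. Charges are encoded in unary.

**Theorem 1.** *Let $M\subseteq\mathbb Z^r$ be a fixed finitely generated monoid. There are a constant $C$ and a polynomial-time algorithm with the following property. Given $(X,d)$ and $u:X\to\mathbb Z^r$ with total in $M$, it finds $u':X\to M$ with the same total such that*
$$\|u-u'\|\le C\,\|u-u^*\|$$
*for every $u^*:X\to M$ with that total.*

For example, fix any finite list of admissible color compositions. Theorem 1 then gives a constant-factor approximation for partitioning colored points into admissible groups of least total diameter. In our application, the clusters may be arbitrarily large and may all have different bounds.

**Theorem 2.** *Fix $m,s,\Delta$. There are a constant $C$ and a polynomial-time algorithm that, for every instance of $(L_1)$ with an $(m,s,\Delta)$-bounded domain, either detects infeasibility or returns a feasible partition of cost at most $C$ times the optimum.*

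No single constant works for all domains.

**Theorem 3.** *For every $C$ there are $m$ and $\Delta$ such that it is NP-hard to approximate $(L_1)$ within a factor $C$ on feasible instances with an $(m,3,\Delta)$-bounded domain.*

## 3. Proofs

Constants in $O(\cdot)$ depend only on data that are declared fixed.

We use standard facts on transportation problems. If $\mu=\alpha-\beta$ with $\alpha,\beta\ge0$, then $D(\mu)$ is also the least cost of matching the units of $\beta$ to distinct units of $\alpha$. By duality,
$$
D(\mu)=\sup\Big\{-\sum_x f(x)\mu(x):\ f\ge0\text{ is 1-Lipschitz}\Big\}.\tag{1}
$$
Thus $D$ is subadditive, and $\mu\le\mu'$ implies $D(\mu')\le D(\mu)$. If $\mu$ has total zero, then $D(\mu)=D(-\mu)$.

Our first tool describes monoids by inequalities. A *rounding expression* on $\mathbb Z^r$ is one of the following:

- an integer linear form;
- a sum $\psi_1+\psi_2$ of two rounding expressions;
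- $k\lfloor\psi_1/k\rfloor$, for a rounding expression $\psi_1$ and an integer $k\ge2$.

**Proposition 1** (Blair and Jeroslow [2, Theorem 5.1]; see also [1, Theorem 3.5]). *For every finitely generated monoid $M\subseteq\mathbb Z^r$ there is a finite set $\Phi$ of rounding expressions such that*
$$M=\{b\in\mathbb Z^r:\varphi(b)\ge0\text{ for all }\varphi\in\Phi\}.$$

Up to a change of sign, the cited theorem uses Chvátal functions. These are built from rational linear forms by nonnegative rational combinations and floors. Each has a positive multiple that is a rounding expression, by induction and the identity $N\lfloor\psi\rfloor=N\lfloor N\psi/N\rfloor$.

Our second tool concerns the *fibers* $P_b=\{x\in\mathbb Z^t_{\ge0}:Ax=b\}$ of an integer matrix $A$. We only need matrices with $P_0=\{0\}$. A nonempty fiber with $b\neq0$ is *atomic* if it is not a Minkowski sum $P_{b'}+P_{b''}$ with $b',b''\ne0$.

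**Proposition 2** (Maclagan [14]). *Such a matrix has finitely many atomic fibers.*

Indeed, the main theorem of [14] says that in any infinite collection of upward closed subsets of $\mathbb Z_{\ge0}^t$, one is contained in another. An inclusion $P_b+\mathbb Z^t_{\ge0}\subseteq P_{b'}+\mathbb Z^t_{\ge0}$ gives $P_b=P_{b'}+P_{b-b'}$.

We first treat linear inequalities, then a single rounding, and then combine the two.

### 3.1. Linear inequalities

**Lemma 1.** *Consider particles at locations $x_j$ with integer values $a_j\in[-g,g]$. Let $\mu=\sum_ja_j\delta_{x_j}$, and suppose $D(\mu)<\infty$. In polynomial time, one can partition the particles into groups of at most $2g+1$ members and of nonnegative total value, and move each group to a common location. The total distance moved is at most $2g\,D(\mu)$.*

*Proof.* We begin with a classical pigeonhole argument. Consider a family of integers whose members and whose total lie in $[-g,g]$, and which has no nonempty zero-sum subfamily. Order it as follows: take a negative member when the current partial sum is positive, and a positive member otherwise. Once this is impossible, the remaining members lead monotonically to the total.

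All partial sums, including the empty one, are then distinct and lie in $[-g,g]$. So the family has at most $2g$ members. Removing one member shows that a minimal nonempty zero-sum family with members in $[-g,g]$ has at most $2g+1$ members.

Now take an optimal basic solution of the transportation problem from the positive to the negative particles. It is integral, its support is a forest of length at most $D(\mu)$, and each edge carries at most $g$. Lower each positive value to the amount that the particle ships, and root the trees. Then every tree has total value zero, and the subtree below any vertex has total value in $[-g,g]$.

Process each tree from the leaves upward. At a vertex, collect its own particle and those handed up by its children. Split off minimal nonempty zero-sum subfamilies as groups for as long as possible, and hand the rest to the parent. At most $2g$ particles cross each edge, and nothing is left at the root. Restoring the original values makes all group totals nonnegative. ∎

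**Lemma 2.** *Fix integer linear forms $h_1,\dots,h_e$ on $\mathbb Z^r$. Let $u:X\to\mathbb Z^r$ satisfy $E:=\sum_lD(h_l(u))<\infty$. In polynomial time, one can find $u'$ with the same total such that $\|u-u'\|=O(E)$ and $h_l(u'(x))\ge0$ for all $l$ and $x$.*

*Proof.* Represent $u$ by particles carrying signed unit vectors. For $l=1,\dots,e$, apply Lemma 1 to the values of $h_l$ on the current particles. Then fuse each group into one particle carrying the sum of its vectors.

The vectors stay bounded by a constant, and fusing preserves the inequalities already obtained. Let $u^l$ be the field after round $l$, with $u^0=u$. Then
$$\|u^{l-1}-u^l\|=O\big(D(h_l(u^{l-1}))\big)=O\big(E+\|u-u^{l-1}\|\big).$$
The claim follows by induction, with $u'=u^e$. ∎

### 3.2. Prices for groups of size $k$

Fix $k\ge2$, and let $S$ be a finite family of points in a metric space, with repetitions allowed. A *packing* $Q$ is a family of disjoint $k$-subsets of $S$. Let $V(Q)$ be their union, and let $\operatorname{len}(Q)$ be the sum of the lengths of their minimum spanning trees.

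We run the moat-growing process of [12]. Initially every point $v$ is a component of its own and has radius $\ell_v(0)=0$. A component is *active* if its cardinality is not divisible by $k$. The radii of all points in active components grow at unit speed. When $\ell_v(t)+\ell_w(t)=d(v,w)$ for points in different components, we add the edge $vw$ to a forest $F$ and merge the two components. Ties are handled one at a time.

Let $\mathcal K_t$ be the set of components after all merges up to and including time $t$. For all $v,w\in S$,
$$
\int_0^\infty\#\{K\in\mathcal K_t\text{ active}:|K\cap\{v,w\}|=1\}\,dt\le d(v,w)\qquad(v\ne w),\tag{2}
$$
with equality for the edges of $F$.

All points are initially *free*. Whenever a merge creates a component with at least $k$ free points, we choose $k$ of them to form a *bundle*. These points cease to be free, and the current time becomes their *price* $t_v$. Points that are never bundled have $t_v=\infty$.

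Thus $v$ is free at time $t$ exactly if $t_v>t$, and each $K\in\mathcal K_t$ has exactly $|K|\bmod k$ free points. The next two lemmas show that the prices are neither too low nor too high.

**Lemma 3.** *For every set $T\subseteq S$ of points with finite prices, one can compute in polynomial time a packing $Q$ with $T\subseteq V(Q)$ and $\operatorname{len}(Q)\le4k\sum_{v\in T}t_v$.*

*Proof.* Call $Z\subseteq S$ *good* if some subset of $Z$ contains $Z\cap T$ and has cardinality divisible by $k$. Otherwise call it *bad*. Disjoint unions of good sets are good, and a bad set has at most $k-2$ points outside $T$.

A bad $K\in\mathcal K_t$ contains a free point of $T$, since otherwise its bundled points show that it is good. In particular, all trees of the final forest $F$ are good.

Examine the edges of $F$ in reverse order of insertion, and delete an edge if both resulting trees are good. Let $F'$ be the outcome. All trees remain good throughout.

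Fix $t$, and consider the forest at the moment when exactly the edges inserted after time $t$ have been examined. Contract each $K\in\mathcal K_t$ to a node. The remaining edges are the edges of $F'$ inserted after $t$. Each of them has a bad side in its tree: one side was bad when the edge was examined, and only good trees have been detached from that side since.

Take a contracted tree with at least one edge, and let $\beta$ be its number of bad nodes. Mark the nodes that are bad or contain a point outside $T$. An unmarked node is a subset of $T$ of cardinality divisible by $k$, so it is inactive. It is also not a leaf, as otherwise both sides of its edge would be good. Hence, if there are $N$ marked nodes, the degrees of the active nodes sum to at most $2N-2$.

Orient each edge away from a bad side, and choose a node without outgoing edges. Every branch at this node is bad, so it contains a bad node and at most $k-2$ points outside $T$. Therefore $N\le1+(k-1)\beta$, and the degrees of the active nodes sum to at most $2(k-1)\beta$.

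Over all trees, there are at most $\#\{v\in T:t_v>t\}$ bad nodes. Integrating over $t$ and using equality in (2), we find that $F'$ has length at most $2(k-1)\sum_{v\in T}t_v$.

Finally, in each tree of $F'$ choose a subset as in the definition of a good set. List it in depth-first order and cut the list into consecutive blocks of size $k$. The resulting packing has at most twice the length of $F'$. ∎

**Lemma 4.** *For every packing $Q$ and every 1-Lipschitz function $f:S\to\mathbb R_{\ge0}$,*
$$\sum_{v\in V(Q)}f(v)\le\sum_{v\in S}\big(f(v)-t_v\big)_++96k^2\operatorname{len}(Q).$$

*Proof.* We say that a set *splits* another if it contains some, but not all, of its points. We compare the two sides on each level set of $f$ and then bound the accumulated error.

*Comparison on a level set.* Let $a(t)$ be the number of active components in $\mathcal K_t$ that split a member of $Q$. Applying (2) to the spanning trees of the members gives $\int_0^\infty a(t)\,dt\le\operatorname{len}(Q)$.

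For each $H\in\{2^i:i\in\mathbb Z\}$, choose $\tau_H\in[H/(96k),H/(48k)]$ minimizing $a$ on this interval. Then
$$\sum_HH\,a(\tau_H)\le96k\operatorname{len}(Q).\tag{3}$$

For a level $\lambda\in[H,2H)$, put
$$U_\lambda=\{v:f(v)>\lambda\},\qquad U'_\lambda=\{v\in U_\lambda:t_v\le\tau_H\}.$$
Let $b(\lambda)$ be the number of members of $Q$ split by $U_\lambda$. As $f$ is 1-Lipschitz, $\int_0^\infty b(\lambda)\,d\lambda\le\operatorname{len}(Q)$. Let $c(\lambda)$ be the number of components in $\mathcal K_{\tau_H}$ that contain a bundle formed by time $\tau_H$ and split by $U_\lambda$. We claim that
$$|V(Q)\cap U_\lambda|\le|U'_\lambda|+(k-1)\big(a(\tau_H)+b(\lambda)+c(\lambda)\big).\tag{4}$$

For $K\in\mathcal K_{\tau_H}$, consider the difference $|V(Q)\cap U_\lambda\cap K|-|U'_\lambda\cap K|$. It is at most the number of free points of $K$. So it is at most $k-1$, and at most $0$ if $K$ is inactive.

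Now suppose that $K$ splits no member of $Q$, contains no member of $Q$ split by $U_\lambda$, and is not counted in $c(\lambda)$. Then both cardinalities are multiples of $k$, so the difference is again at most $0$. Summing over $K$ proves (4).

*Bounding the integral of $c$.* Fix $H$ and $K\in\mathcal K_\tau$, where $\tau=\tau_H$. Put $I=[H/2,4H)$ and
$$\sigma=\sum_{v\in K:\ t_v\le\tau,\ f(v)\in I}t_v .$$
Let $E$ be the set of levels $\lambda\in[H,2H)$ at which $K$ is counted in $c(\lambda)$. We show that its measure satisfies $|E|\le8\sigma$. We may assume $E\neq\emptyset$.

For $L\subseteq S$, let
$$J_t(L)=\bigcup_{v\in L}\,[f(v)-\ell_v(t),\,f(v)+\ell_v(t)].$$
If $L\in\mathcal K_t$, this is an interval, because the intervals of the two ends of an inserted edge meet. It expands at unit speed at both ends while $L$ is active, and is constant otherwise.

Consider the growth of $|J_t(K)\cap I|$ for $0\le t\le\tau$. This function is continuous and starts at zero. For components $L\subseteq K$ with $f(L)\not\subseteq I$, the interval $J_t(L)$ meets $I$ in an initial or a final segment. Together, these components contribute at most $2$ to the rate of growth. Every other active component contributes at most $2$ and contains a free point with $f(v)\in I$. Since $K$ has at most $k-1$ free points at time $\tau$, we get
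$$|J_t(K)\cap I|\le2t+2\sum_{v\in K:\ f(v)\in I}\min\{t_v,t\}\le2\sigma+2kt.\tag{5}$$

There are two cases.

- If $f(K)\subseteq I$, let $t\le\tau$ be the last time at which a bundle was formed in $K$. Then $\sigma\ge kt$. Each bundle in question lies in a component of $\mathcal K_t$, so $E\subseteq J_t(K)\cap I$. By (5), $|E|\le4\sigma$.
- Otherwise the interval $J_\tau(K)$ contains a point of $[H,2H)$ and a point outside $I$. By (5), $H/2\le2\sigma+2k\tau\le2\sigma+H/24$. Hence $|E|\le H\le8\sigma$.

A point occurring in $\sigma$ satisfies $f(v)\ge H/2\ge24k\,t_v$, and it occurs for at most three values of $H$. Summing over $H$ and $K$ yields
$$\int_0^\infty c(\lambda)\,d\lambda\le24\sum_{v:\ f(v)\ge24kt_v}t_v.\tag{6}$$

*Conclusion.* If $v\in U'_\lambda$, then $48k\,t_v\le\lambda<f(v)$. Integrating (4) and using (3) and (6), we obtain
$$\sum_{v\in V(Q)}f(v)\le\sum_{v\in S}\big(f(v)-48kt_v\big)_++24(k-1)\sum_{v:\ f(v)\ge24kt_v}t_v+(k-1)(96k+1)\operatorname{len}(Q).$$
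A point with $f(v)<24kt_v$ contributes nothing to the two sums on the right. Any other point contributes at most $f(v)-24kt_v+24(k-1)t_v\le f(v)-t_v$. Finally, $(k-1)(96k+1)\le96k^2$. ∎

### 3.3. Rounding a charge

To iterate the construction, we turn prices into distances. Let $\hat X=X\times\mathbb Q_{\ge0}$, with distance $d(x,x')+|h-h'|$ between $(x,h)$ and $(x',h')$. We call $h$ the *height* and identify $X$ with the points of height zero. A *priced charge* is a charge on $\hat X$ whose negative part lies in $X$.

We will use the following observation twice. Let $\alpha\ge0$ and $\beta$ be priced charges with $D(\alpha+\beta)<\infty$. Take an optimal matching of the units of $\beta^-$ into those of $\alpha+\beta^+$. Let $\theta$ be the total height of the units of $\alpha$ that it uses, and let $\bar\alpha$ be their projection to $X$. These units are matched to points of height zero, so
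$$D(\alpha-\bar\alpha)\le \theta\qquad\text{and}\qquad \theta+D(\bar\alpha+\beta)\le D(\alpha+\beta).\tag{7}$$

**Lemma 5.** *Fix $k\ge2$. From a priced charge $\mu$, one can compute in polynomial time a priced charge $\nu$ with the following properties.*

*(a) $D(\nu-k\eta)=O(D(\mu-k\eta))$ for every charge $\eta$ on $X$.*

*(b) Given a charge $\rho$ on $X$ with $D(\nu-\rho)<\infty$, one can compute in polynomial time a charge $\eta$ on $X$ with*
$$D(\mu-k\eta)+D(k\eta-\rho)=O(D(\nu-\rho)).$$

*The numbers of units of $\nu$, and of $\eta$ in (b), are at most a constant times that of $\mu$.*

*Proof.* Both statements are invariant under adding $k\eta_0$ to $\mu,\nu,\rho$ and $\eta_0$ to $\eta$, for a charge $\eta_0$ on $X$. Taking $\eta_0=\mu^-$, we may assume $\mu\ge0$.

Let $S$ be the family of units of $\mu$, and compute their prices in the metric of $\hat X$. Obtain $\nu$ by increasing the height of every unit $v$ by $t_v$ and discarding the units of infinite price.

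(a) We may assume $D(\mu-k\eta)<\infty$. Apply Lemma 1 to the units of $\mu$, $\eta^+$ and $\eta^-$, with values $1$, $-k$ and $k$, respectively. They move a total distance $e\le2kD(\mu-k\eta)$, and the moved charges satisfy $\tilde\mu\ge k\tilde\eta$.

At each location $y$ with $\tilde\eta(y)>0$, choose $\tilde\eta(y)$ disjoint $k$-sets among the points of $S$ that were moved there. This gives a packing $Q$ with $\operatorname{len}(Q)\le2e$. Let $\mu_Q$ be the charge formed by $V(Q)$ at its original locations. Undoing the moves shows that $D(\mu_Q-k\eta)\le ke$.

If $f\ge0$ is 1-Lipschitz on $\hat X$, its value at the raised copy of $v$ is at least $(f(v)-t_v)_+$. So Lemma 4 and (1) give $D(\nu-\mu_Q)\le96k^2\operatorname{len}(Q)$. Now (a) follows from subadditivity.

(b) Apply (7) with $\alpha=\nu$ and $\beta=-\rho$. Let $T\subseteq S$ consist of the points whose raised copies are used. Then $\theta$ is the sum of their original heights and their prices.

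Lemma 3 gives a packing $Q$ that covers $T$, with $\operatorname{len}(Q)\le4k\theta$. Discard its members that miss $T$. From each remaining member choose one point of $T$, and let $\eta$ consist of the projections of the chosen points to $X$. Then
$$D(\mu-k\eta)\le k\operatorname{len}(Q)+k\theta,\qquad D(k\eta-\bar\alpha)\le k\operatorname{len}(Q).$$
Together with $\theta+D(\bar\alpha-\rho)\le D(\nu-\rho)$, this proves (b).

For the running time, note that each merge time solves a linear equation with coefficient $1$ or $2$. So the common denominator of the radii at most doubles per merge. All finite prices are bounded by the diameter of $S$, and hence have polynomial encoding length. ∎

### 3.4. Proofs of the theorems

***Proof of Theorem 1.*** Take $\Phi$ from Proposition 1. Regard each of its members as an expression tree, and treat different occurrences of a subexpression as different nodes. Let $u^*:X\to M$ be optimal, and put $\mathrm{OPT}=\|u-u^*\|$. The field $u^*$ is used only in the analysis.

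*Upward pass.* We compute a priced charge $\nu_\psi$ for every node $\psi$.

- If $\psi$ is a linear form, let $\nu_\psi=\psi(u)$, evaluated pointwise.
- If $\psi=\psi_1+\psi_2$, let $\nu_\psi=\nu_{\psi_1}+\nu_{\psi_2}$.
- If $\psi=k\lfloor\psi_1/k\rfloor$, obtain $\nu_\psi$ from $\nu_{\psi_1}$ by Lemma 5.

By induction,
$$D\big(\nu_\psi-\psi(u^*)\big)=O(\mathrm{OPT}).$$
For linear forms and sums, this follows from subadditivity. At a rounding node, $\psi(u^*)$ has the form $k\eta$ and is at most $\psi_1(u^*)$. Hence $D(\nu_{\psi_1}-k\eta)=O(\mathrm{OPT})$, and Lemma 5(a) applies.

For $\varphi\in\Phi$ we have $\varphi(u^*)\ge0$, and so $D(\nu_\varphi)=O(\mathrm{OPT})$.

*Downward pass.* We compute charges $\rho_\psi$ on $X$ with $D(\nu_\psi-\rho_\psi)=O(\mathrm{OPT})$. At the roots, set $\rho_\varphi=0$.

If $\psi=\psi_1+\psi_2$, apply (7) with $\alpha=\nu_{\psi_1}^+$ and $\beta=\nu_{\psi_2}-\nu_{\psi_1}^--\rho_\psi$. Set
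$$\rho_{\psi_1}=\bar\alpha-\nu_{\psi_1}^-,\qquad\rho_{\psi_2}=\rho_\psi-\rho_{\psi_1}.$$
Then $D(\nu_{\psi_1}-\rho_{\psi_1})+D(\nu_{\psi_2}-\rho_{\psi_2})\le D(\nu_\psi-\rho_\psi)$.

If $\psi=k\lfloor\psi_1/k\rfloor$, apply Lemma 5(b) to $\rho_\psi$ to get a charge $\eta_\psi$, and set $\rho_{\psi_1}=k\eta_\psi$.

*Repair.* Combine $u$ and all the $\rho_\psi$ and $\eta_\psi$ into one integer vector field of fixed dimension. Consider the following fixed system of homogeneous linear inequalities in its coordinates:
$$
\begin{aligned}
\rho_\varphi&\ge0&&\text{at the roots},\\
\rho_{\psi_1}+\rho_{\psi_2}&\ge\rho_\psi&&\text{at the sums},\\
\rho_{\psi_1}\ge k\eta_\psi&\ge\rho_\psi&&\text{at the roundings},\\
\psi(u)&\ge\rho_\psi&&\text{at the linear forms}.
\end{aligned}
$$
For each inequality, the left side minus the right side is a charge with $D$-value $O(\mathrm{OPT})$. Lemma 2 gives a field $(u',\rho',\eta')$ at distance $O(\mathrm{OPT})$ that satisfies the system at every $x\in X$.

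Since $\eta'_\psi(x)$ is an integer, induction from the leaves shows that $\psi(u'(x))\ge\rho'_\psi(x)$ for all nodes. In particular $\varphi(u'(x))\ge0$ for all $\varphi\in\Phi$, so $u'(x)\in M$.

The algorithm has a constant number of steps. Each takes polynomial time and multiplies the number of units by at most a constant. ∎

***Proof of Theorem 2.*** Call the $m$ weight matrices the *types* of the items. Let $A_i\in\mathbb Z^{s\times m}$ list their contributions to cluster $i$. No cluster total exceeds $n\Delta$ in absolute value, so we may assume the same of the bounds $B_i^\pm$. The admissible vectors of type counts for cluster $i$ form the set
$$Y_i=\{y\in\mathbb Z^m_{\ge0}:B_i^-\le A_iy\le B_i^+\}.$$
If some $Y_i$ is empty, the instance is infeasible.

*Splitting the clusters.* After adding slack variables, $Y_i$ is the projection of a fiber of
$$\tilde A_i=\begin{pmatrix}A_i&I&0\\A_i&0&-I\end{pmatrix}.$$
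As the sizes are positive, the zero fiber is $\{0\}$, and all points of our fiber have entries $O(n)$.

Only finitely many matrices $\tilde A_i$ are possible. By Proposition 2, there is a constant $\gamma\ge1$ such that every $Y_i$ is a Minkowski sum of nonempty subsets of $\{y\in\mathbb Z^m_{\ge0}:\sum_ay_a\le\gamma\}$. Let $\Gamma$ be the fixed family of all such subsets.

The decomposition can be found by enumeration. Fix a point $x$ of the current fiber $P_b$. In any splitting $P_b=P_{b'}+P_{b''}$, we have $b'=\tilde A_ix'$ for some integral $0\le x'\le x$. There are polynomially many candidates, and each can be tested in polynomial time. Repeated splitting ends with $O(n)$ atomic summands, because it writes $x$ as a sum of nonzero nonnegative vectors.

Replace cluster $i$ by one *subcluster* at $v_i$ for each summand $Y\in\Gamma$. This subcluster must receive a vector of type counts in $Y$. Every feasible assignment to the subclusters gives a feasible partition with the same distances, and every feasible partition arises in this way.

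*Applying Theorem 1.* Let $M\subseteq\mathbb Z^m\times\mathbb Z^\Gamma$ be generated by the vectors $(y,e_Y)$ with $y\in Y\in\Gamma$, where $e_Y$ is a unit vector. Let $u(x)$ count the items of each type and the subclusters of each kind at $x$. The instance is feasible exactly if the total of $u$ lies in $M$. We test this by Proposition 1.

Given a feasible partition $\pi^*$, moving every item to its site produces a field $u^*:X\to M$ with
$$\|u-u^*\|\le\sum_i\sum_{j\in\pi_i^*}d(v_i,z_j).$$
Compute $u'$ by Theorem 1. Both $u$ and $u'$ are nonnegative, so $u'$ is obtained by moving the items and subclusters a total distance $\|u-u'\|$.

At each location $x$, write $u'(x)$ as a sum of generators, for instance by dynamic programming, and assign the items there to the subclusters there accordingly. This assignment is feasible, and each subcluster receives at most $\gamma$ items. By the triangle inequality, its sum of distances at the original locations is at most $\gamma\|u-u'\|$. The sizes $\omega_j\in[1,\Delta]$ cost a further factor of at most $\Delta$. ∎

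***Proof of Theorem 3.*** For all sufficiently large $B$, it is NP-hard to approximate a minimum dominating set in graphs of maximum degree $B$ within $\ln B-O(\ln\ln B)$ [7]. Fix $B$ so that this factor exceeds $2C$. Let $G=(V,E)$ be such a graph, and put $R=B+1$.

Use the graph distance on $V$, truncated at $2R$, and add a depot at distance $R$ from every vertex. Color $V$ greedily with at most $B^{R+1}$ colors, so that distinct vertices within graph distance $R$ have different colors.

At each vertex, place a site and one item whose type is the color of the vertex. At the depot, place a site and $|V|$ items of a further type, called *keys*. The three features are as follows.

1. Every item has size $1$, and the total size is unrestricted.
2. A vertex item has weight $1$ for the depot, and for each vertex $i$ whose closed neighborhood $N[i]$ does not contain its color. All other weights are $0$. The total must be $0$.
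3. A vertex item has weight $1$, and a key has weight $-R$. The total must be at most $0$.

A dominating set $A$ gives a feasible partition: assign each vertex item to a dominating vertex, give one key to each vertex of $A$, and leave the other keys at the depot. Its cost is at most $R|A|+|V|\le2R|A|$.

Conversely, consider a feasible partition of cost $c$. Suppose that the item of vertex $j$ is assigned to a vertex $i\notin N[j]$. Then another vertex of the same color lies in $N[i]$, so $d(i,j)\ge R$. Moreover, every vertex that receives a vertex item holds a key.

Hence the vertices that hold a key, together with the vertices whose item leaves their closed neighborhood, form a dominating set of size at most $c/R$. A $C$-approximation for $(L_1)$ thus gives a $2C$-approximation for dominating set. ∎

## 4. Land consolidation with many farmers

We now return to the application. The items are lots, the sites are farmsteads, and all locations are rational points of the Euclidean plane.

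### 4.1. Weight-balancing constraints

The model $(L_q)$ contains the constraints of [5, Section 4.1], including subsidies that depend on the farmer. A bounded domain means that the lots fall into boundedly many categories and that all features are measured on bounded integer scales. Each farmer may value the categories differently.

The existing distribution of land is a feasible partition, and the bounds are typically within $3\%$ of its totals. The lower bound below holds in this situation as well. Its instances come with a feasible partition whose totals are integers of size at most $5$, so such a tolerance admits no further partitions.

### 4.2. Objective function

The least-squares objective of [5] is that of $(L_2)$. It differs from the sum of distances in one important respect. A surplus can be passed along a dense row of farms at almost no cost, since $R$ steps of length $1/R$ cost only $R^{1-q}$. We use such rows in three directions, as in the line-sum problems of discrete tomography [10].

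**Lemma 6.** *Fix $q>1$ and $0<\varepsilon<q-1$. It is NP-hard to approximate $(L_q)$ in the Euclidean plane within a factor $n^{q-1-\varepsilon}$. This holds even if size is the only feature, all lot sizes and all prescribed totals lie in $\{2,3,5\}$, and a feasible partition is given.*

*Proof.* We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [11, SP17]. Given $a_i,b_i,c_i\in[L]$ for $i\in[N]$, with $L$ in unary, it asks whether the $a_i$ and the $b_i$ can be reordered so that $a_i+b_i=c_i$ for all $i$.

*Construction.* In the square $[0,L]^2$ with coordinates $(\xi,\zeta)$, take for each $c\in[L]$ the vertical segment $\xi=c$, the horizontal segment $\zeta=c$ and the diagonal segment $\xi+\zeta=c$. Associate the sizes $2$, $3$ and $5$ with these three directions, respectively.

Let $R$ be a positive integer to be chosen below. The *stations* of a segment are its points in $(\frac1R\mathbb Z)^2$. At each station of each segment, place $N$ lots of the associated size and $N$ farmers who require exactly that total.

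For each $i\in[N]$, add an extra lot of size $2$ at $(a_i,0)$, an extra lot of size $3$ at $(0,b_i)$, and an extra farmer requiring $5$ at $(c_i,0)$. There are $n\le8NL^2R$ lots. A feasible partition gives each ordinary farmer a lot at the same station, and each extra farmer one extra lot of each size.

*Yes-instances.* Suppose $a_i+b_i=c_i$ for all $i$, after reordering. For the $i$-th triple, use the $i$-th lot and the $i$-th farmer at each station.

Along the vertical segment from $(a_i,0)$ to $(a_i,b_i)$, the first farmer takes the extra lot, and each later farmer takes the lot of the preceding station. This releases a lot of size $2$ at $(a_i,b_i)$. In the same way, we release a lot of size $3$ there.

The diagonal farmer at $(a_i,b_i)$ takes both. The lots of size $5$ are then passed on by one station each towards $(c_i,0)$, where the extra farmer takes the last one. All other farmers keep the lot at their station.

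At most $3NLR$ lots are assigned over a positive distance, each over at most $\sqrt2/R$. So the cost is $O(NL\,R^{1-q})$.

*No-instances.* Suppose that a feasible partition has all distances below $1/2$. We show that the matching instance is solvable.

A farmer requiring $2$ or $3$ takes a single lot of that size, necessarily from the farmer's own segment. Therefore exactly $\#\{i:a_i=a\}$ lots of size $2$ on the vertical segment $\xi=a$ go to farmers requiring $5$. The analogous statement holds for the horizontal segments.

Lots of size $5$ stay on their diagonal, since distinct diagonals are at least $1/\sqrt2$ apart. So exactly $\#\{i:c_i=c\}$ farmers on the diagonal $\xi+\zeta=c$ take one lot of size $2$ and one of size $3$.

Let such a farmer be at $(\xi,\zeta)$, with lots from the vertical segment $a$ and the horizontal segment $b$. Then
$$|a+b-c|\le|a-\xi|+|b-\zeta|<1,$$
so $a+b=c$. These farmers define a solution of the matching instance. Consequently, in a no-instance every feasible partition has cost at least $2^{-q}$.

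*The gap.* The ratio between the two cases is $\Omega(R^{q-1}/(NL))$, whereas
$$n^{q-1-\varepsilon}\le(8NL^2)^qR^{q-1-\varepsilon}.$$
Choosing $R$ as a sufficiently large fixed polynomial in $NL$ completes the proof. ∎

All totals in this construction lie between $2$ and $5$. So the bound for $q=2$ also holds for the normed least-squares objective of [5], which divides each farmer's cost by that farmer's total area.

### 4.3. Algorithm and efficiency

The algorithm for the sum of distances matches this lower bound for all exponents at once.

**Theorem 4.** *Fix $m,s,\Delta$, and let the number of farmers be part of the input. For land consolidation with an $(m,s,\Delta)$-bounded domain, one can compute in polynomial time a single feasible partition that is a $C^qn^{q-1}$-approximation for $(L_q)$ for every $q\ge1$. Here $C$ depends only on $m,s,\Delta$. If $m\ge3$ and $\Delta\ge5$, the exponent $q-1$ cannot be lowered for any $q>1$, unless $\mathrm P=\mathrm{NP}$.*

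*Proof.* Apply Theorem 2 with the $\ell_1$-distance, which is rational and within a factor $\sqrt2$ of the Euclidean distance. Let $d_j$ be the Euclidean distance of lot $j$ from its farmstead in the resulting partition. Let $d_j^*$ be the corresponding distance in any feasible partition.

Then $\sum_jd_j\le C_0\sum_jd_j^*$ for a constant $C_0$. By Hölder's inequality,
$$\sum_j\omega_jd_j^q\le\Delta\Big(\sum_jd_j\Big)^q\le\Delta\, C_0^q\,n^{q-1}\sum_j\omega_j(d_j^*)^q .$$
Take $C=\Delta C_0$. The lower bound is Lemma 6. ∎

The constant depends on the expressions in Proposition 1 and on the atomic fibers in Proposition 2. We have not estimated it, and we make no claim of practical efficiency. We leave open whether $(L_1)$ has a polynomial-time approximation scheme in the plane. Algorithm 1 summarizes the method.

---

**Algorithm 1: Land consolidation with many farmers**

**Input.** Lots with locations and weight matrices from a bounded domain, and farmers with farmsteads and bounds $B_i^\pm$.

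**Output.** A partition that meets all bounds and has the guarantees of Theorem 4.

1. Split each farmer into subclusters of bounded size, and form the field $u$ of lots and subclusters (proof of Theorem 2).
2. Evaluate the rounding expressions for $M$ from the leaves upward, using moat growing at each rounding (Lemma 5).
3. Compute the charges $\rho_\psi$ and $\eta_\psi$ from the roots downward (proof of Theorem 1).
4. Enforce the resulting linear inequalities at every location (Lemma 2). This gives $u':X\to M$.
5. Decompose each $u'(x)$ into generators, assign the lots to subclusters accordingly, and reunite the subclusters of each farmer.
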